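\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[margin=1.1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vbeta}{\boldsymbol{\beta}}
\newcommand{\vepsilon}{\boldsymbol{\epsilon}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large\bf Feature selection with variance inflation factors close to one: a computational lower bound under the randomized exponential time hypothesis\\}
\vspace{0.2in}
Running title: A computational lower bound for feature selection
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\centerline{{\sc Summary}}
\medskip

Luo and Chen (2011) proved that the extended BIC (EBIC) identifies a diverging number $p_{0n}$ of relevant features without any bound on sparse eigenvalues. Their computable two-stage procedure needs further assumptions on the design. We show that, under the randomized exponential time hypothesis, some further assumption is unavoidable. Consider designs in which every feature has variance inflation factor at most $V>1$ with respect to any $k_n$ other features. For every $1<\alpha<2$ we give ultra-high dimensional divergence patterns, with $k_n=\lfloor p_{0n}^{\alpha}\rfloor$, in which exhaustive minimization of EBIC is selection consistent, while no polynomial-time procedure achieves sure screening to any fixed power of the sample size uniformly over these designs. This holds for $V$ arbitrarily close to one and all non-zero coefficients equal to one. When the number $p_n$ of features is polynomial in the sample size, we prove that selection is hard if $k_n/p_{0n}$ is any fixed power of $\ln p_n$. The exponent two is sharp: if $k_n\ge 16Vp_{0n}^2$, a polynomial-time ranking of the features followed by EBIC is consistent under the signal and growth conditions of Luo and Chen. Errors are normal throughout.

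\section{Introduction}

In a regression with $n$ observations and $p_n\gg n$ features, a consistency theorem for a model selection criterion says that the true model has the best score. It does not say that this model can be found. The two questions usually receive answers under different conditions on the design. In this article we ask whether the difference is necessary.

The difference is explicit in the work of Luo and Chen \cite{LC} on the EBIC of \cite{CC}. With a diverging number $p_{0n}$ of relevant features, they prove selection consistency from a lower bound on the distance between the true mean and the wrong submodels. Their Proposition 1 relates this distance to the residual of a single column after regression on a submodel, and they point out that such residuals can be large when the sparse Riesz condition fails. Consistency results without eigenvalue conditions have since been developed further, see \cite{GZF,ZLY}. To compute a model, however, Luo and Chen use sure independence screening \cite{FL}, the LASSO and the SCAD penalty, and at that point conditions on eigenvalues and marginal correlations return. One would like to replace these steps by an efficient procedure which needs only large residuals, that is, bounded variance inflation factors.

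Several hardness results for sparse regression are known. Finding a sparsest solution is NP-hard \cite{Nat}, and it remains hard, under a standard assumption, when the sparsity may be exceeded by a factor $2^{(\log p)^{1-\epsilon}}$ \cite{FKT}. Dictionaries with small pairwise correlations are treated in \cite{Civ}. Conditional lower bounds in terms of restricted eigenvalues or condition numbers are given in \cite{ZWJ} for prediction, in \cite{GA} for feature selection and in \cite{LMW} for sparse least squares. These results do not provide designs with bounded variance inflation in submodels much larger than the true one. The closest works we know are \cite{KKMR,BDT}. They give evidence for a quadratic gap in the sample size, using normal designs with one small eigenvalue. That evidence consists of lower bounds against restricted classes of algorithms and of reductions from a conjecturally hard average-case problem.

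We prove a lower bound against all algorithms from a worst-case hypothesis on satisfiability (Theorem 1). In our examples the variance inflation factors are arbitrarily close to one. In suitable ultra-high dimensional patterns this is so in all submodels with up to $p_{0n}^2/(\ln p_n)^4$ features, and even sure screening is intractable. On the other side, bounded variance inflation in submodels whose size is a large enough multiple of $p_{0n}^2$ makes selection tractable (Theorem 2). The main new tool is an agreement lemma for lists of polynomials on the rows and columns of a grid (Lemma 1). It allows the lists to be longer than any fixed power of the side of the grid, which is what lets us approach the exponent two.

The lower bound and the two lemmas behind it are stated in \S 2. Its consequences for two-stage procedures and the matching procedure are given in \S 3. The lemmas and theorems are proved in the Appendix.

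\section{Hardness of feature selection with bounded variance inflation}

We use the notation of \cite{LC}. The model is
\begin{equation}\label{lm}
\vy_n=X_n\vbeta_n+\vepsilon_n,\qquad \vepsilon_n\sim N(0,\sigma^2I_n),
\end{equation}
where $X_n$ is a fixed $n\times p_n$ matrix and $\sigma$ is a constant. The support $s_{0n}$ of $\vbeta_n$ has $p_{0n}$ elements. A submodel $s$ has size $\nu(s)$ and design matrix $X_n(s)$, and $H_n(s)$ is the projection onto the column space of $X_n(s)$. Put $\Delta_n(s)=\|[I-H_n(s)]X_n\vbeta_n\|_2^2$. The consistency condition of \cite{LC} requires that, for fixed $k>1$,
\begin{equation}\label{cc}
\min\Big\{\frac{\Delta_n(s)}{p_{0n}\ln p_n}:\ s_{0n}\not\subset s,\ \nu(s)\le kp_{0n}\Big\}\to\infty .
\end{equation}
The criterion is
\[
\mbox{EBIC}_\gamma(s)=n\ln\frac{\|[I-H_n(s)]\vy_n\|_2^2}{n}+\nu(s)\ln n+2\gamma\ln\binom{p_n}{\nu(s)} .
\]
Theorem 1 of \cite{LC} implies that $s_{0n}$ is its unique minimizer over $\nu(s)\le kp_{0n}$, with probability tending to one, if (\ref{cc}) holds and
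\begin{equation}\label{growth}
p_{0n}\ln p_n=o(n),\qquad \frac{\ln p_{0n}}{\ln p_n}\to\delta<1,\qquad \gamma>\frac{1+\delta}{1-\delta}.
\end{equation}

We work with the following condition on the design, in which $V>1$ is a constant and $k_n$ is an integer.

\medskip\noindent{\bf Variance Inflation Condition} VI$(k_n,V)$:
{\it For every feature $j$ and every submodel $s$ with $j\notin s$ and $\nu(s)\le k_n$,
\[
\|X_n(\{j\})\|_2^2\le n\qquad\mbox{and}\qquad \|[I-H_n(s)]X_n(\{j\})\|_2^2\ge n/V .
\]}
Thus the (uncentred) $R^2$ of any feature on any $k_n$ others is at most $1-1/V$. This is a strong form of the residual condition in Proposition 1 of \cite{LC}, imposed on all features. It leads to (\ref{cc}) in the way described there.

\begin{proposition}
Suppose that {\rm VI}$(k_n,V)$ holds, $k_n/p_{0n}\to\infty$, and
\begin{equation}\label{signal}
\sqrt{\frac{n}{p_{0n}\ln p_n}}\ \min_{j\in s_{0n}}|\beta_{nj}|\to\infty .
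\end{equation}
Then (\ref{cc}) holds for every fixed $k$.
\end{proposition}

\noindent Indeed, take $j\in s_{0n}\setminus s$ and $s'=(s\cup s_{0n})\setminus\{j\}$. For large $n$ we have $\nu(s')\le k_n$, so $\Delta_n(s)\ge\Delta_n(s')\ge n\beta_{nj}^2/V$.

We consider a high dimensional and an ultra-high dimensional divergence pattern. In both, $c$ and $\kappa$ are rational, $0<c<1$ and $p_{0n}=\lceil n^c\rceil$.
\[
\mbox{Pattern H:}\ \ p_n=\lceil n^\kappa\rceil,\ \kappa>1.\qquad\quad
\mbox{Pattern U:}\ \ p_n=2^{\lceil n^\kappa\rceil},\ 0<\kappa<1.
\]
Let ${\cal M}_n(k_n,V)$ be the class of models (\ref{lm}) with $\sigma=1$ such that
\begin{itemize}
\item[(i)] $X_n$ satisfies VI$(k_n,V)$, and its entries are ratios of integers with at most $n$ binary digits;
\item[(ii)] $\vbeta_n$ has exactly $p_{0n}$ non-zero components, all equal to $1$;
\item[(iii)] the smallest eigenvalue of $n^{-1}X_n(s_{0n})^TX_n(s_{0n})$ is at least $1/V$.
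\end{itemize}
A {\it procedure} is a randomized algorithm which receives $X_n$ and $p_{0n}$, reads as many binary digits of $\vy_n$ as its running time allows, and returns a submodel $\hat s$. Our complexity assumption is the randomized form of the hypothesis studied in \cite{IPZ}.

\medskip\noindent{\bf Randomized Exponential Time Hypothesis} (rETH):
{\it There is $\zeta>0$ such that no randomized algorithm decides the satisfiability of 3-CNF formulas with $N$ variables in time $O(2^{\zeta N})$ with error probability at most $1/3$.}

\medskip
The main result is as follows.

\begin{theorem}
Assume rETH and Pattern H or U. Fix $V>1$, $0<\eta<1$ and an integer $A\ge1$. Suppose that $k_n\ln p_n=o(n)$ and, for large $n$,
\begin{equation}\label{range}
p_{0n}\le k_n\le\min\Big\{p_{0n}(\ln p_n)^A,\ \frac{p_{0n}^2}{(\ln p_n)^4}\Big\}.
\end{equation}
Then no procedure with running time at most $\exp\{(\ln p_n)^{2-\eta}\}$ satisfies
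\begin{equation}\label{screen}
P\big\{s_{0n}\subset\hat s,\ \ \nu(\hat s)\le p_{0n}(\ln p_n)^A\big\}\ge 1/2
\end{equation}
for all large $n$ and all models in ${\cal M}_n(k_n,V)$.
\end{theorem}

\noindent The time bound exceeds every polynomial in $n$ and $p_n$. Combining the theorem with Proposition 1 gives two corollaries. For the second, note that in Pattern U every power of $n$ is bounded by a power of $\ln p_n$.

\begin{corollary}
Assume rETH and Pattern H. Let $V>1$ and $k_n=\lfloor p_{0n}(\ln p_n)^A\rfloor$ for an integer $A\ge1$. On ${\cal M}_n(k_n,V)$, the minimizer of EBIC over $\nu(s)\le kp_{0n}$, with $\gamma$ as in (\ref{growth}), is selection consistent. No polynomial-time procedure is uniformly selection consistent on this class.
\end{corollary}

\begin{corollary}
Assume rETH. Let $V>1$ and $1<\alpha<2$, take Pattern U with $4\kappa<(2-\alpha)c$ and $c+\kappa<1/2$, and let $k_n=\lfloor p_{0n}^\alpha\rfloor$. On ${\cal M}_n(k_n,V)$, the minimizer of EBIC over $\nu(s)\le kp_{0n}$, with fixed $\gamma>1$, is selection consistent. For every fixed $B$, no polynomial-time procedure which retains at most $n^B$ features satisfies $P(s_{0n}\subset\hat s)\to1$ uniformly on this class.
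\end{corollary}

The proof of Theorem 1 rests on two lemmas, and the first needs some terminology. Let $r,t,d$ be positive integers and let $\F$ be a field of characteristic $q>d$. Regard $1,\dots,d$ as elements of $\F$.

A {\it row label} at $b\in\{1,\dots,d\}$ is a polynomial $f(x,y)$ over $\F$ of degree less than $r$ in $x$, taken modulo $(y-b)^t$. A {\it column label} at $a\in\{1,\dots,d\}$ is a polynomial of degree less than $r$ in $y$, taken modulo $(x-a)^t$. At each of the $d$ grid points $(a,b)$ on its line, a label $f$ carries the {\it symbol}
\[
\Big(a,\ b,\ \big(\partial_x^i\partial_y^jf(a,b)\big)_{0\le i,j<t}\Big).
\]
A polynomial $F$ of degree less than $r$ in each variable induces $d$ row labels and $d$ column labels, and the two which pass through a grid point carry the same symbol there. Lemma 1 is a converse to this observation.

\begin{lemma}
Let $t\ge2$, $2^t>mtr$ and $d=20t^3r^2$. Let $U$ be a non-empty set of at most $m$ labels. Suppose that each label in $U$ carries at least $d/4$ symbols which are also carried by other members of $U$. Then there is a polynomial $F$, of degree less than $r$ in each variable, such that $U$ contains more than $4r$ of its row labels and more than $4r$ of its column labels.
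\end{lemma}

\begin{lemma}
Let a 3-CNF formula have $N$ variables, each occurring in at most three clauses. Let $r=40\lceil\sqrt N\rceil$, and let $m,t,d$ be as in Lemma 1. In time $\exp\{O(rt\ln d)\}$ one can construct a matrix $Z$ with entries in $\{0,\pm1\}$ and $d+1$ non-zero entries in each column, together with a division of its columns into $2d$ classes, with the following property. If the formula has exactly one satisfying assignment, there is a set $S$ of columns, one from each class, such that
\begin{itemize}
\item[{\rm(a)}] $Z\one_S=(0,\dots,0,2d)^T$, where $\one_S$ is the indicator vector of $S$, and the assignment can be read off from $S$;
\item[{\rm(b)}] $\|Zw\|_1\ge(d/4)\|w\|_\infty$ for every real vector $w$ with at most $m$ non-zero components;
\item[{\rm(c)}] $\|Zw\|_2^2\ge d\|w\|_2^2$ for every $w$ supported on $S$.
\end{itemize}
\end{lemma}

The point of Lemma 2 is that $t$ need only be logarithmic in $mr$. The sparse solution has $2d$ non-zero components, and it stays unique among vectors whose support is as large as any prescribed power of $d$.

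The construction borrows several ideas. Symbols made of derivatives come from multiplicity codes. The use of a differential equation of least order in Step 1 of the proof of Lemma 1 is due to Kalev and Ta-Shma \cite{KT}, who build on \cite{Kop} and treat polynomials on a single line. Row-and-column tests with one label per line are classical \cite{PS}. Lemma 2 uses the square-root splitting familiar from \cite{AIM}, the division by a vanishing polynomial of \cite{BS}, and the passage from expansion to an $L_1$ inequality of \cite{BGIKS}.

\section{Consequences for two-stage feature selection procedures}

The two-stage procedure of \cite{LC} is justified there under the consistency condition, the screening conditions of \cite{FL}, and four further conditions. Their C1 bounds the coefficients from below, C2 bounds the column norms, and C3 bounds the smallest eigenvalue of the true model. Their C4$'$ bounds the eigenvalues of the screened design. The models in Corollaries 1 and 2 satisfy the consistency condition and C1--C3. Hence, under rETH, the remaining assumptions cannot all be dropped, whichever polynomial-time methods are used in the two stages. It is also recommended in \cite{LC} that the first step retain about $n^{3/2}$ features, so that weaker conditions suffice. By Corollary 2, retaining any fixed power of $n$ features does not remove the obstruction.

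We next show that the obstruction disappears when $k_n$ is a large enough multiple of $p_{0n}^2$. Put $\rho=1/\lfloor\sqrt{k_n/V}\rfloor$ and consider the following procedure.
\begin{description}
\item[Screening stage:] For each $j$, find the shortest vector $u_j$ such that $u_j^TX_n(\{j\})=1$ and $|u_j^TX_n(\{l\})|\le\rho$ for all $l\ne j$. Let $\hat{\vbeta}$ minimize
\[
\max_j|u_j^T(\vy_n-X_n\vbeta)|+\rho\|\vbeta\|_1 .
\]
Rank the features by decreasing $|\hat\beta_j|$.
\item[Selection stage:] Minimize EBIC over the nested submodels formed by the first $1,2,\dots,\lfloor kp_{0n}\rfloor$ features. The size limit, with fixed $k>1$, is the same as in the consistency theorem of \cite{LC}.
\end{description}
The procedure solves $p_n$ convex quadratic programs, one linear program and at most $kp_{0n}$ least squares problems, so it takes polynomial time. Vectors like $u_j$ are used in \cite{SV,JM}, and the analysis is of a standard kind. Its role here is to locate the boundary.

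\begin{theorem}
Assume model (\ref{lm}) and {\rm VI}$(k_n,V)$ with $k_n\ge16Vp_{0n}^2$. Then the vectors $u_j$ exist and, with probability at least $1-2/p_n$,
\[
\|\hat{\vbeta}-\vbeta_n\|_\infty\le8\sigma\sqrt{V\ln p_n/n}.
\]
If moreover $p_{0n}\to\infty$ and (\ref{growth}) and (\ref{signal}) hold, the procedure is selection consistent.
\end{theorem}

Corollary 2 and Theorem 2 show that, under rETH, two is the critical exponent. The condition VI$(\lfloor p_{0n}^\alpha\rfloor,V)$ guarantees polynomial-time selection in all the divergence patterns of Theorem 2 if $\alpha>2$, and it does not if $\alpha<2$. Within a fixed pattern a gap remains. In Pattern U our lower bound stops at $p_{0n}^2/(\ln p_n)^4$, and in Pattern H it covers only ratios $k_n/p_{0n}$ bounded by a power of $\ln p_n$. The lower bound concerns the worst design in the class and makes no claim about typical designs.

\appendix
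\section{Appendix}

\subsection{Proof of Lemma 1}

\begin{proof}
We first record a fact about differential equations. Let $0\le h<t$, and let $P\ne0$ and $R$ be polynomials over $\F$ of degree less than $t$ in $Y_0,\dots,Y_{h-1}$. Let $\phi$ be a formal power series over a commutative $\F$-algebra, and evaluate all polynomials at $(\phi,\phi',\dots,\phi^{(h-1)})$. If $P\phi^{(h)}+R=0$ and the constant term of the series $P$ is invertible, then
\begin{equation}\label{ode}
\phi^{(i)}=B_i/P^{2i+1},\qquad i\ge0,
\end{equation}
where $B_i$ is a polynomial of degree at most $(2i+1)t$ which depends only on $P$, $R$ and $i$. For $h=0$ this is clear, since $\phi$ is constant. For $h\ge1$ it follows by differentiation, with $B_0=PY_0$ and
\[
B_{i+1}=P\,{\cal D}B_i-(2i+1)B_i\,{\cal D}P,\qquad
{\cal D}=P\sum_{l<h-1}Y_{l+1}\frac{\partial}{\partial Y_l}-R\frac{\partial}{\partial Y_{h-1}} .
\]
In particular, the initial values of $\phi,\dots,\phi^{(h-1)}$ determine all Taylor coefficients of $\phi$ of order less than $q$.

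Now introduce variables $Y_{ij}$, $0\le i,j<t$. For a polynomial $Q$ in these variables, let $Q[f]$ be the result of substituting $\partial_x^i\partial_y^jf$ for $Y_{ij}$. The {\it trace} of $Q$ on a row label $f$ at $b$ is $Q[f](x,b)$, and its trace on a column label $g$ at $a$ is $Q[g](a,y)$. If $Q$ has degree at most $t$, its traces are univariate polynomials of degree less than $tr$. The value of a trace at a grid point is the value of $Q$ at the symbol carried there.

\medskip\noindent{\it Step 1: differential equations for the labels.}
Take an ordered list of $t$ of the variables. The multilinear polynomials in these variables form a space of dimension $2^t>mtr$. Hence a non-zero one has zero trace on every label in $U$. Choose one which uses the shortest initial segment of the list. It is not constant, so it can be written as $PY+R$, where $Y$ is the last variable of the segment, $P\neq0$, and $P$ and $R$ involve only earlier variables. By minimality, $P$ has non-zero trace on some label in $U$. Discard the labels on which $P$ has zero trace.

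Perform this operation $2t$ times in succession, each time on the labels which remain. Use the lists $(Y_{0j},\dots,Y_{t-1,j})$ for $0\le j<t$ and the lists $(Y_{i0},\dots,Y_{i,t-1})$ for $0\le i<t$. We are left with a non-empty set $U^*$ on which all the $2t$ polynomials $PY+R$ have zero trace.

Call a symbol {\it regular} if none of the $2t$ polynomials $P$ vanishes at it. A label in $U^*$ carries at most $2t^2r$ symbols which are not regular. A label in $U$ which carries a regular symbol is never discarded, so it belongs to $U^*$.

Two row labels in $U^*$ which carry the same regular symbol are equal. To see this, apply (\ref{ode}) for each $j<t$ to the polynomial $\partial_y^jf(x,b)$, whose degree is less than $q$. The same holds for column labels. Say that a row label and a column label of $U^*$ {\it cross} if they carry the same regular symbol. It follows that every label in $U^*$ is crossed at no fewer than
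\[
d/4-2t^2r\ge3t^3r^2
\]
of its grid points.

\medskip\noindent{\it Step 2: the equations hold to order $t$.}
Let $Q=PY+R$ be the polynomial obtained from the list $(Y_{00},\dots,Y_{t-1,0})$, and let $\tilde Q$ be the one obtained from $(Y_{00},\dots,Y_{0,t-1})$. Thus $Q$ involves only derivatives in $x$, and $\tilde Q$ only derivatives in $y$.

For $l<t$ we have $\partial_y^l(Q[f])=Q_l[f]$ for a polynomial $Q_l$ of degree at most $t$ in the $Y_{ij}$. On a column label in $U^*$, the trace of $Q_l$ is the $l$th derivative of the trace of $Q$, and is therefore zero. On a row label in $U^*$, the trace of $Q_l$ then vanishes at every crossing. Its degree is less than $tr$, so it is zero. This argument and the symmetric one give
\begin{equation}\label{full}
Q[f]\equiv0\pmod{(y-b)^t},\qquad \tilde Q[g]\equiv0\pmod{(x-a)^t}
\end{equation}
for all row labels $f$ at $b$ and column labels $g$ at $a$ in $U^*$.

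\medskip\noindent{\it Step 3: one column determines many rows.}
Fix a column label $g\in U^*$, at $a$ say, and let $\pi(y)=P[g](a,y)\ne0$. With the polynomials $B_i$ belonging to $Q$, define
\[
F(x,y)=\sum_{i=0}^{r-1}\frac{(x-a)^i}{i!}\,\frac{B_i[g](a,y)}{\pi(y)^{2i+1}} .
\]
Put $\Pi=\pi^{2r}$ and $D=2tr^2$. Both $\Pi$ and $\Pi F$ are polynomials of degree at most $D$ in $y$.

Let a row label $f$ cross $g$ at $(a,b)$. Then $\pi(b)\ne0$, and $\partial_x^if(a,y)\equiv\partial_x^ig(a,y)$ modulo $(y-b)^t$ for all $i<t$. By (\ref{full}), we may apply (\ref{ode}) to $f$ as a series in $x-a$ over the algebra $\F[y]/((y-b)^t)$. Since $f$ has degree less than $r$ in $x$, we obtain
\begin{equation}\label{rows}
f\equiv F\pmod{(y-b)^t}.
\end{equation}
This holds for at least $3t^3r^2$ values of $b$.

\medskip\noindent{\it Step 4: the same function gives many columns.}
For $l<t$, the function $\Pi^t\partial_y^lF$ is a polynomial of degree at most $tD$ in $y$. Hence $\Pi^{t^2}\tilde Q[F]$ is a polynomial of degree at most $t^2D=2t^3r^2$ in $y$. For each $b$ in (\ref{rows}) we have $\tilde Q[F](x,b)=\tilde Q[f](x,b)=0$. There are more than $2t^3r^2$ such $b$, so $\tilde Q[F]=0$ identically.

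Fix one row label $f$, at $b$, which crosses $g$. Let $g'$ be any column label which crosses $f$, at $(a',b)$ say. Regard $F$ and $g'$ as series in $y-b$ over $\F[x]/((x-a')^t)$. Both solve the equation $\tilde Q=0$. They have the same initial values by (\ref{rows}), and the leading coefficient of the equation is invertible because the symbol is regular. So they agree modulo $(y-b)^q$. The polynomial $\Pi F-\Pi g'$ has degree at most $D+r<q$ in $y$. Therefore
\begin{equation}\label{cols}
\Pi F\equiv\Pi g'\pmod{(x-a')^t}.
\end{equation}
In particular, $F(a',y)$ is a polynomial of degree less than $r$ for at least $r$ values of $a'$. As $F$ has degree less than $r$ in $x$, Lagrange interpolation in $x$ shows that $F$ is a polynomial of degree less than $r$ in $y$ too. We may now cancel $\Pi$ in (\ref{cols}). By (\ref{rows}) and (\ref{cols}), $U$ contains at least $3t^3r^2>4r$ row labels of $F$ and at least as many column labels.
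\end{proof}

\subsection{Proof of Lemma 2}

\begin{proof}
Put $u=\lceil\sqrt N\rceil$ and $r_0=10u$, so that $r=4r_0$. Take a prime $q$ with $d<q\le2d$.

\medskip\noindent{\it Step 1: placing the formula on a square.}
Each variable shares a clause with at most six others. Colour the variables with seven colours so that the variables of each clause have different colours. Split the colour classes into blocks of size at most $u$. There are at most $u+7\le r_0$ blocks. A clause meets a common block with at most $9u$ other clauses. Hence the clauses can be coloured greedily with $r_0$ colours so that clauses meeting a common block have different colours.

Assign the occurrence of a variable from block $a$ in a clause of colour $b$ to the cell $(a,b)\in\{1,\dots,r_0\}^2$. Different occurrences receive different cells. Impose the following equations on an array $W(a,b)$ over $\F_q$:
\begin{itemize}
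\item $W(W-1)=0$ in each used cell, and $W=0$ in each unused cell;
\item for each clause, the equation of degree at most three which says that it is satisfied;
\item for each variable, a chain of equalities between its cells.
\end{itemize}
The solutions correspond bijectively to the satisfying assignments of the variables which occur in the formula. Each equation of the first two kinds involves a single row $b$, and each row has at most $2r_0$ of them. Write them as $\psi_{bi}(W(1,b),\dots,W(r_0,b))=0$, $0\le i<2r_0$, adding zero polynomials if necessary. Each equation of the third kind involves a single column $a$, and we write these in the same way with polynomials $\tilde\psi_{ai}$.

\medskip\noindent{\it Step 2: admissible labels.}
Let $L_1,\dots,L_{r_0}$ be the Lagrange polynomials for the points $1,\dots,r_0$, and let $\Omega(z)=\prod_{b=1}^{r_0}(z-b)$. Take $\F=\F_{q^3}$ and identify it with $\F_q^3$ as a vector space. A polynomial $F$ over $\F$ is then a triple $(F_0,F_1,F_2)$ of polynomials over $\F_q$. For $F$ of degree less than $r$ in each variable, consider the requirements
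\begin{align}
\deg_xF_0<r_0,\quad&\sum_{b,i}x^iL_b(y)\,\psi_{bi}\big(F_0(1,y),\dots,F_0(r_0,y)\big)=\Omega(y)F_1(x,y),\label{idr}\\
\deg_yF_0<r_0,\quad&\sum_{a,i}y^iL_a(x)\,\tilde\psi_{ai}\big(F_0(x,1),\dots,F_0(x,r_0)\big)=\Omega(x)F_2(x,y).\label{idc}
\end{align}
If they hold, evaluation at the roots of $\Omega$ shows that the values of $F_0$ on $\{1,\dots,r_0\}^2$ solve the equations of Step 1. Conversely, a solution $W$ determines $F_0$ by interpolation, and then $F_1$ and $F_2$ by division, with all degrees less than $4r_0=r$. So, if the formula has exactly one satisfying assignment, exactly one polynomial $F^*$ meets (\ref{idr}) and (\ref{idc}).

Call a row label $f$ at $b$ {\it admissible} if the polynomial $f(x,b)$ meets the two requirements of (\ref{idr}) specialized to $y=b$. Define admissible column labels by (\ref{idc}) in the same way. The set $S$ of the $2d$ labels of $F^*$ consists of admissible labels. Each requirement in (\ref{idr}) says that certain polynomials in $y$ of degree less than $4r$ vanish. Thus a polynomial $F$ with more than $4r$ admissible row labels satisfies (\ref{idr}), and likewise for columns and (\ref{idc}).

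It follows from Lemma 1 that every non-empty set of at most $m$ admissible labels outside $S$ has a member which shares fewer than $d/4$ of its symbols with the other members. Removing such members one at a time, we find that
\begin{equation}\label{expand}
\mbox{any $j\le m$ admissible labels outside $S$ carry at least $3dj/4$ distinct symbols.}
\end{equation}

\medskip\noindent{\it Step 3: the matrix.}
The columns of $Z$ are indexed by the admissible labels, and the classes are the $2d$ lines of the grid. There is one row of $Z$ for each symbol carried by an admissible label. It has the entry $1$ for the row labels carrying that symbol, $-1$ for the column labels carrying it, and $0$ elsewhere. We append a last row of ones. There are $2dq^{3rt}$ labels in all, which gives the time bound.

Each symbol of $F^*$ is carried by exactly one row label and one column label of $S$. The row labels of $S$ at $1,\dots,r_0$ display the array $W$. This proves (a).

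For a vector $w$, denote its components on the row labels of $S$ by $\alpha_b$ and those on the column labels of $S$ by $\alpha'_a$. If $w$ is supported on $S$, then
\[
\|Zw\|_2^2=\sum_{a,b}(\alpha_b-\alpha'_a)^2+\Big(\sum_b\alpha_b+\sum_a\alpha'_a\Big)^2
=d\|w\|_2^2+\Big(\sum_b\alpha_b\Big)^2+\Big(\sum_a\alpha'_a\Big)^2,
\]
which proves (c).

For (b), let $w$ have at most $m$ non-zero components, let $w'$ be its part outside $S$, and put $E=\|Zw\|_1$. Order the support of $w'$ by decreasing absolute value of the components. Call a pair formed by a label and one of its symbols {\it repeated} if an earlier label carries that symbol. By (\ref{expand}), the first $j$ labels take part in at most $dj/4$ repeated pairs. By summation by parts, the sum of $|w'_f|$ over all repeated pairs $(f,\xi)$ is at most $(d/4)\|w'\|_1$. In each row $\xi$ of $Z$, bound $|(Zw')_\xi|$ from below by the absolute value of its first term minus those of the repeated ones. This gives
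\[
\sum_{\xi}|(Zw')_\xi|\ge d\|w'\|_1-2(d/4)\|w'\|_1=(d/2)\|w'\|_1 .
\]
A label outside $S$ differs from the label of $F^*$ on the same line, so it carries fewer than $r$ symbols of $F^*$. These symbols therefore contribute at most $r\|w'\|_1$ to the sum. At all other symbols $Zw=Zw'$. Hence $E\ge(d/2-r)\|w'\|_1$, and so
\begin{equation}\label{off}
\|w'\|_1\le4E/d .
\end{equation}
Let $\bar\alpha$ and $\bar\alpha'$ be the means of the $\alpha_b$ and the $\alpha'_a$. The rows of $Z$ at the symbols of $F^*$ and the last row give
\[
\sum_{a,b}|\alpha_b-\alpha'_a|\le E+r\|w'\|_1\le2E,\qquad d|\bar\alpha+\bar\alpha'|\le E+\|w'\|_1\le2E .
\]
By the first inequality, each of $|\alpha_b-\bar\alpha'|$, $|\alpha'_a-\bar\alpha|$ and $|\bar\alpha-\bar\alpha'|$ is at most $2E/d$. With the second, $|\bar\alpha|$ and $|\bar\alpha'|$ are at most $2E/d$. So all $|\alpha_b|$ and $|\alpha'_a|$ are at most $4E/d$. Together with (\ref{off}), this proves (b).
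\end{proof}

\subsection{Proof of Theorem 1}

\begin{proof}
Suppose that a procedure satisfies (\ref{screen}) within the stated time. We derive a contradiction to rETH.

\medskip\noindent{\it Step 1: the problem to be solved.}
We use two known results. First, if 3-CNF formulas with at most one satisfying assignment can be decided in randomized time $O(2^{\zeta N})$ for every $\zeta>0$, then so can all 3-CNF formulas \cite{CIKP}. Second, for every $\zeta>0$ there is a constant $C$ such that any 3-CNF formula can be rewritten, in time $2^{\zeta N}N^{O(1)}$, as a disjunction of at most $2^{\zeta N}$ 3-CNF formulas in the same variables, each with at most $CN$ clauses \cite{IPZ}.

Replacing the occurrences of each variable by copies joined in a cycle of implications preserves the number of solutions. It leaves $O(N)$ variables, each in at most three clauses. An algorithm can be stopped when its time is up, and a proposed assignment can be checked. It therefore suffices to solve the following problem in time $2^{o(N)}$ with success probability at least $1/3$: given a formula as in Lemma 2 with exactly one satisfying assignment, find that assignment.

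\medskip\noindent{\it Step 2: parameters.}
Write $p=p_n$, $p_0=p_{0n}$ and $\ell=\ln\ln p$. Given a large $N$, let $r=40\lceil\sqrt N\rceil$, and take the smallest $n$ with $\ell\ge3$ and $r\le\ell^{-3}\ln p$. Let $m=\lceil(\ln p)^{A+3}\rceil$, let $t\ge2$ be the least integer with $2^t>mtr$, and let $d=20t^3r^2$. Then
\[
r\asymp\frac{\ln p}{\ell^3},\qquad N\asymp\frac{(\ln p)^2}{\ell^6},\qquad t\asymp\ell,\qquad d\asymp\frac{(\ln p)^2}{\ell^3}.
\]
Construct the matrix $Z$ of Lemma 2. Since $rt\ln d=O(\ell^{-1}\ln p)$, it has $p^{o(1)}$ rows and columns. Put
\[
K=\Big\lfloor\frac{p_0}{2d}\Big\rfloor,\qquad \tau=\Big\lceil\frac{K}{\ell\sqrt d}\Big\rceil .
\]
By (\ref{range}) we have $p_0\ge(\ln p)^4$, and for large $n$,
\begin{equation}\label{par}
K\ge\frac{p_0}{4d}\ge(\ln p)^2,\qquad \frac{\sqrt{k_n}}{K}=O(\ell^{-3}),\qquad \frac{4p_0(\ln p)^A}{K}\le m,\qquad \tau\sim\frac{K}{\ell\sqrt d}.
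\end{equation}

\medskip\noindent{\it Step 3: reducing the variance inflation.}
Give each of the $2d$ classes a multiplicity, $K$ or $K+1$, so that the multiplicities sum to $p_0$. For each column of $Z$ create a {\it group} of features whose size is the multiplicity of its class. This uses at most $p_0p^{o(1)}\le p$ features. The remaining features belong to no group.

For $v\in\mathbb R^p$, let $\bar v$ be the vector of its group means. Let $v^\circ$ be obtained from $v$ by subtracting the mean within each group, leaving the ungrouped components unchanged. Define a matrix $M$ with $p$ columns by
\[
Mv=\begin{pmatrix}v^\circ\\ \tau Z\bar v\end{pmatrix}.
\]
Each column of $M$ has squared norm at most $1+\tau^2(d+1)/K^2=1+O(\ell^{-2})$. We claim that
\begin{equation}\label{vif}
\|v\|_\infty\le\{1+O(\ell^{-2})\}\|Mv\|_2
\end{equation}
uniformly over all $v$ with at most $2k_n$ non-zero components.

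Call a group {\it heavy} if $v$ is non-zero on at least half of it, and {\it light} otherwise. Split $\bar v=\bar v_H+\bar v_L$ accordingly. By (\ref{range}) and (\ref{par}), there are at most $4k_n/K\le m$ heavy groups. On a light group $g$, the Cauchy--Schwarz inequality gives $\|v_g-v_g^\circ\|_2^2\le\|v_g\|_2^2/2$, and hence $\|v_g\|_2^2\le2\|v_g^\circ\|_2^2$. Therefore
\[
\|\bar v_L\|_1\le\frac1K\sum_{g\ {\rm light}}\|v_g\|_1\le\frac{2\sqrt{k_n}}{K}\|v^\circ\|_2 .
\]
Apply Lemma 2(b) to $\bar v_H$. Each column of $Z$ has $L_1$ norm $d+1$, and $Z\bar v$ has at most $4k_nd$ non-zero components. Thus
\begin{align*}
\|\bar v\|_\infty&\le\frac4d\big\{\|Z\bar v\|_1+(d+1)\|\bar v_L\|_1\big\}+\|\bar v_L\|_1\\
&\le8\sqrt{k_n/d}\,\|Z\bar v\|_2+\frac{18\sqrt{k_n}}{K}\|v^\circ\|_2\\
&\le\Big(\frac{8\sqrt{k_n}}{\tau\sqrt d}+\frac{18\sqrt{k_n}}K\Big)\|Mv\|_2=O(\ell^{-2})\|Mv\|_2 .
\end{align*}
Since $\|v\|_\infty\le\|v^\circ\|_2+\|\bar v\|_\infty$, this proves (\ref{vif}).

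Let $s_{0n}$ be the union of the groups belonging to $S$, and let $\vbeta_n$ be its indicator vector. Then $\nu(s_{0n})=p_0$. By (\ref{par}), $\tau^2d\ge K+1$ for large $n$. So Lemma 2(c) gives, for $v$ supported on $s_{0n}$,
\begin{equation}\label{eig}
\|Mv\|_2^2\ge\|v^\circ\|_2^2+(K+1)\|\bar v\|_2^2\ge\|v\|_2^2 .
\end{equation}

\medskip\noindent{\it Step 4: reducing the number of rows.}
Fix a rational $\theta$ with $1/V<\theta^2<1$. Let $X_n=\theta GM$, where $G$ has $n$ rows of independent symmetric random signs. We use the standard subspace embedding bound, see the net argument in \cite[Lemma 5.1]{BDDW}. For each $0<\xi<1$ there are $C_1,C_2>0$ such that, on a fixed subspace of dimension $j$,
\[
(1-\xi)n\|z\|_2^2\le\|Gz\|_2^2\le(1+\xi)n\|z\|_2^2
\]
holds for all $z$, except with probability at most $2\exp(C_1j-C_2n)$. Because $k_n\ln p=o(n)$, with probability tending to one it holds simultaneously on the spans of all sets of $k_n+1$ columns of $M$.

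Choose $\xi$ so that $\theta^2(1+\xi)<1$ and $\theta^2(1-\xi)>1/V$. On this event, for large $n$, the columns of $X_n$ have squared norm at most $n$. By (\ref{vif}), $\|X_nv\|_2^2\ge(n/V)\|v\|_\infty^2$ whenever $v$ has at most $k_n+1$ non-zero components. Taking $v_j=1$ gives VI$(k_n,V)$. Property (iii) follows from (\ref{eig}). The entries of $X_n$ are ratios of integers with $O(\ln n)$ digits. So the model belongs to ${\cal M}_n(k_n,V)$ with probability tending to one.

\medskip\noindent{\it Step 5: finding the assignment.}
By Lemma 2(a), $M\vbeta_n=(0,\dots,0,2d\tau)^T$. Hence $X_n\vbeta_n$ can be computed without knowing $S$. Add simulated standard normal errors and run the procedure. If its time bound is $T$, it reads at most $T$ digits of each response. These digits can be generated in time polynomial in $T$ and $n$, with total variation error $o(1)$.

With probability at least $1/2-o(1)$, the output $\hat s$ contains $s_{0n}$ and has at most $p_0(\ln p)^A$ elements. Let $S'$ be the set of columns of $Z$ whose groups lie entirely in $\hat s$. Then $S\subset S'$, and $S'$ has at most $m$ elements by (\ref{par}). By Lemma 2(b), the columns in $S'$ are linearly independent. Solving $Zw=(0,\dots,0,2d)^T$ with $w$ supported on $S'$ therefore returns $\one_S$, and with it the satisfying assignment.

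The total time is $\exp\{O((\ln p)^{2-\eta})\}$. This is $2^{o(N)}$, because $N\asymp\ell^{-6}(\ln p)^2$. By Step 1, rETH fails.
\end{proof}

\subsection{Proof of Theorem 2}

\begin{proof}
Fix $j$ and $v\in\mathbb R^{p_n}$. Let $v_{-j}$ be $v$ with its $j$th component set to zero, and let $e_l$ be the coordinate vectors. We use Maurey's sampling argument. Let $\tilde v$ be the average of $k_n$ independent random vectors, each equal to $\|v_{-j}\|_1\,{\rm sign}(v_l)e_l$ with probability $|v_l|/\|v_{-j}\|_1$, $l\ne j$. (Take $\tilde v=0$ if $v_{-j}=0$.) Then $E\|X_n(\tilde v-v_{-j})\|_2^2\le n\|v_{-j}\|_1^2/k_n$. By VI$(k_n,V)$, we always have $\|X_n(v_je_j+\tilde v)\|_2\ge\sqrt{n/V}\,|v_j|$. Hence
\[
|v_j|\le\sqrt{V/n}\,\|X_nv\|_2+\sqrt{V/k_n}\,\|v_{-j}\|_1\qquad\mbox{for all }v .
\]
By the Hahn--Banach theorem, $e_j=X_n^Tu+g$ for some $u$ and $g$ with $\|u\|_2\le\sqrt{V/n}$, $g_j=0$ and $\|g\|_\infty\le\sqrt{V/k_n}\le\rho$. Thus $u_j$ exists and $\|u_j\|_2^2\le V/n$.

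Put $\omega=\max_j|u_j^T\vepsilon_n|$. By the normal tail bound and the Bonferroni inequality, $\omega\le2\sigma\sqrt{V\ln p_n/n}$ with probability at least $1-2/p_n$. Let $h=\hat{\vbeta}-\vbeta_n$, and let $h_0$ and $h_1$ be its parts on and off $s_{0n}$. By the definition of $\hat{\vbeta}$,
\[
\max_j|u_j^TX_nh|\le2\omega+\rho(\|\vbeta_n\|_1-\|\hat{\vbeta}\|_1)\le2\omega+\rho(\|h_0\|_1-\|h_1\|_1).
\]
Also $|h_j|\le|u_j^TX_nh|+\rho\|h\|_1$ for every $j$, and $\rho\le1/(4p_{0n})$ because $k_n\ge16Vp_{0n}^2$. Therefore
\[
\|h\|_\infty\le2\omega+2\rho\|h_0\|_1\le2\omega+\|h\|_\infty/2 ,
\]
so $\|h\|_\infty\le4\omega$. This is the first assertion.

Under (\ref{signal}), this bound is eventually less than half the smallest non-zero $|\beta_{nj}|$. With probability tending to one, the first $p_{0n}$ features in the ranking then form $s_{0n}$. Since $k_n/p_{0n}\to\infty$, Proposition 1 gives (\ref{cc}). By Theorem 1 of \cite{LC}, EBIC prefers $s_{0n}$ to all the other nested submodels with probability tending to one.
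\end{proof}

\end{document}
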